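# How Far Jeffreys' Prior Can Exceed BIC in Learning Machines with Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeffreys' prior does not always restore BIC. Watanabe showed that it makes the coefficient $\lambda$ of $\log n$ in the stochastic complexity at least $d/2$, where $d$ is the number of parameters, and he asserted equality for the three-layer perceptron. We study two ways in which equality fails.

(1) For a tanh perceptron with $M$ inputs, one output and weights in a box, the assertion is false even at interior true parameters. When true output weights exceed the bound, several hidden units must share them. At the smallest width that realizes the truth, we compute $\lambda$ exactly, and it can be of order $d^{1+1/(M+1)}$. For a single true unit, we determine the order of $\lambda$ at every width. If that unit must be shared by sufficiently many units, the marginal likelihood overestimates the width by at least a fixed proportion.

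(2) For gaussian location mixtures with bounded means, the coefficient is $d/2$ at each fixed true distribution. In dimension at least two, with sufficiently many components, the worst-case coefficient is strictly larger. Its ratio to $d/2$ never exceeds 3, and the supremum of this ratio over dimensions and sizes is at least 2.

## 1 Introduction

Jeffreys' prior is the volume element of the Fisher metric. In a regular model it gives the penalty $(d/2)\log n$ of BIC and is asymptotically least favorable [4]. On the closed multinomial simplex it misses the minimax value by only a constant [17].

In a hierarchical machine the Fisher metric degenerates, and a positive prior gives a smaller penalty. That penalty has been computed or bounded for many networks [2,8,14,16]. For Jeffreys' prior, Watanabe [12] obtained the general bound $\lambda\ge d/2$; see also [13,15]. This bound allows strict inequality, and it is easy to arrange strict inequality in an artificial model with a cusp. For the three-layer perceptron, however, Theorem 5 of [12] states that $\lambda=d/2$ whenever the true function is realizable, and on this basis the prior is recommended for model selection. The proof is written for the zero function.

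In this paper we show that the statement does not extend to all realizable functions, and that no bound of the form $\lambda\le Cd$ can replace it. We also show that the recommended model selection can be inconsistent. We then turn to gaussian mixtures, where the formula holds at every fixed true distribution, and show that it cannot be made uniform.

Several tools are borrowed. The Kullback distance is replaced by generators of an ideal, as in [2,10]. Hidden weights are rescaled and monomials are counted by degree, as in [14,16]. The square-root spread of merging components goes back to [3]. The Alexander–Hirschowitz theorem [1] was applied to dimensions of polynomial networks in [7]. The examples for mixtures adapt the nonnegative polynomials used to bound Carathéodory numbers in [5,11].

## 2 Stochastic Complexity

Let $p(x|w)$ be a learning machine with a compact parameter set $W\subset R^d$. Suppose that the true distribution $q$ belongs to the model. Let $H(w)$ be the Kullback distance from $q$ to $p(\cdot|w)$, let $I(w)$ be the Fisher information matrix, and put $J(w)=\sqrt{\det I(w)}$. Jeffreys' prior $\varphi$ is the probability density on $W$ proportional to $J$. The stochastic complexity of $n$ independent samples is

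$$F(X^n)=-\log\int_W\prod_{i=1}^np(X_i|w)\,\varphi(w)dw .$$

We also use

$$R_q(n)=E\Big\{F(X^n)+\sum_{i=1}^n\log q(X_i)\Big\},\qquad V(\epsilon)=\int_{\{w\in W:\,H(w)\le\epsilon^2\}}J(w)dw .$$

The redundancy $R_q(n)$ is the Kullback distance from $q^n$ to the Bayes mixture. Jensen's inequality gives $R_q(n)\le-\log\int e^{-nH}\varphi\,dw$. Hence, uniformly in $q$,

$$R_q(n)\le-\log V(n^{-1/2})+O(1).\tag{1}$$

The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constants that do not depend on $\epsilon$ or $n$.

For the perceptron we use the following known results [12,15]. Suppose that $W$ is defined by analytic inequalities and has a true parameter in its interior. Simultaneous resolution of $H$ and $\det I$ gives a rational number $\lambda$ and a positive integer $m$ such that

$$V(\epsilon)\asymp\epsilon^{2\lambda}(\log1/\epsilon)^{m-1},\qquad \lambda\ge d/2,\tag{2}$$

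$$F(X^n)+\sum_{i=1}^n\log q(X_i)=\lambda\log n-(m-1)\log\log n+O_p(1).\tag{3}$$

The redundancy has the same expansion with remainder $O(1)$.

## 3 Ideals and Double Points

The first lemma reads both $H$ and $J$ from one Taylor expansion.

**Lemma 1** *Let $\Phi$ be an analytic map from a neighborhood of $w^*\in R^d$ to a real Hilbert space. Suppose that its Taylor series is $\sum_\iota y_\iota(w)e_\iota$, where the $e_\iota$ are linearly independent and the $y_\iota$ are analytic. Suppose also that, for each $T$, only finitely many $y_\iota$ vanish to order less than $T$ at $w^*$.*

*(1) Each $y_\iota$ satisfies $|y_\iota|\lesssim\|\Phi\|$ near $w^*$. Conversely, $\|\Phi\|$ is bounded near $w^*$ by a constant times a finite sum of the $|y_\iota|$.*

*(2) The same relations hold between $\|\partial_1\Phi\wedge\cdots\wedge\partial_d\Phi\|$ and the Jacobian determinants of the $d$-tuples of the $y_\iota$.*

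(Proof) Work in the Noetherian local ring of analytic germs at $w^*$, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be generated by all functions $\langle h,\Phi\rangle$, and let $\mathcal I'$ be generated by the $y_\iota$.

Modulo $\mathfrak m^T$ the expansion is finite, so $\mathcal I\subset\mathcal I'+\mathfrak m^T$. Taking $h$ dual to the finitely many $e_\iota$ involved gives $\mathcal I'\subset\mathcal I+\mathfrak m^T$. Krull's intersection theorem yields $\mathcal I=\mathcal I'$, and therefore $|y_\iota|\lesssim\|\Phi\|$.

Let $Y$ be the sum of $|y_\iota|$ over a finite generating set. For large integers $N$, consider the sets

$$\{h:\ |\langle h,\Phi(w)\rangle|\le NY(w)\text{ whenever }|w-w^*|\le1/N\}.$$

They are closed, convex and symmetric, and they cover the Hilbert space. By Baire's theorem, one of them contains a ball about the origin. Thus $\|\Phi\|\lesssim Y$.

For (2), apply (1) to the wedge product. Its coefficients on the independent vectors $e_{\iota_1}\wedge\cdots\wedge e_{\iota_d}$ are the Jacobian determinants. (Q.E.D.)

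Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in $z\in R^D$, with the Euclidean norm on coefficients. Its dimension is $N_j=\binom{D+j}{D}$. For $u=(u_1,\dots,u_k)\in(R^D)^k$, define

$$E_uP=\big(P(u_i),\nabla P(u_i)\big)_{i=1}^k\in R^{k(D+1)} .$$

Let $h_k(j)$ be the largest rank of $E_u$ on $\mathcal P_j$. We call $u$ *general* if it attains this rank for every $j$. General configurations form an open dense set that is invariant under translation.

The Alexander–Hirschowitz theorem [1] states that

$$h_k(j)=\min\{N_j,\ k(D+1)\},\tag{4}$$

with the following exceptions:

- If $j=2$ and $2\le k\le D$, then $h_k(2)=k(D+1)-\binom k2$.
- If $(D,j,k)$ is $(2,4,5)$, $(3,4,9)$, $(4,4,14)$ or $(4,3,7)$, then $h_k(j)=N_j-1$.

Put $e(k)=\sum_{j\ge0}\{k(D+1)-h_k(j)\}$. For fixed $D$, eq.(4) gives

$$e(k)\sim\frac{D\,(D!)^{1/D}}{D+1}\{k(D+1)\}^{1+1/D}\qquad(k\to\infty).\tag{5}$$

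**Lemma 2** *Let $\mu_\beta(a,u)=\sum_{i=1}^ka_iu_i^\beta$. Every nonzero Jacobian determinant of $k(D+1)$ of these moments has the form $\Delta(u)\prod_ia_i^D$, where $\Delta$ is a maximal minor of $E_u$ and is homogeneous of degree at least $e(k)-Dk$. At each general $u$, some such $\Delta$ of degree exactly $e(k)-Dk$ is nonzero.*

(Proof) For an index set $\mathcal S$, the determinant is $\pm\prod_i a_i^D\det(E_uz^\beta)_{\beta\in\mathcal S}$. Its degree in $u$ is $\sum_{\mathcal S}|\beta|-Dk$. If it is nonzero, at most $h_k(j)$ indices satisfy $|\beta|\le j$. Therefore

$$\sum_{\beta\in\mathcal S}|\beta|=\sum_{j\ge0}\#\{\beta\in\mathcal S:|\beta|>j\}\ge e(k).$$

At a general $u$, choosing independent columns in order of increasing degree gives equality. (Q.E.D.)

The next lemma treats configurations that need not be general. Its monomial count is an elementary relative of Lech's inequality [9].

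**Lemma 3** *Fix positive integers $D,k,\ell$, an integer $t\ge2$, and $T\ge2kD$. Let $u\in[-1,1]^{Dk}$ and $0<\eta\le1$. Suppose that a subspace $U\subset\mathcal P_\ell$ of codimension at most $\ell$ satisfies*

$$|P(u_i)|\le\eta\|P\|\qquad(P\in U,\ 1\le i\le k).$$

*Then all but at most $\ell t^D$ singular values of $E_u$ on $\mathcal P_T$ are at most $C\eta^{t-1}$. The constant $C$ does not depend on $u$, $\eta$ or $U$.*

(Proof) Otherwise there is a sequence $(u^{(n)},\eta_n,U_n)$ along which the $(\ell t^D+1)$-th largest singular value, divided by $\eta_n^{t-1}$, tends to infinity. We may assume that $U_n$ converges to a subspace $U$ in a Grassmannian.

Fix a graded monomial order, and let $\mathfrak a$ be the ideal generated by the leading monomials of elements of $U$. At most $\ell$ monomials of degree at most $\ell$ lie outside $\mathfrak a$. A monomial of degree at least $\ell$ outside $\mathfrak a$ would have $\ell+1$ such divisors. Hence at most $\ell$ monomials lie outside $\mathfrak a$ altogether.

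It follows that $z^{\lfloor\beta/t\rfloor}\in\mathfrak a$ for all but at most $\ell t^D$ indices $\beta$, where the floor is taken coordinatewise. For each such $\beta$ with $|\beta|\le T$, there are $P\in U$ and $\gamma$ such that $Q_\beta=z^\gamma P^t$ has leading monomial $z^\beta$. The $Q_\beta$ are independent, and they span a subspace of $\mathcal P_T$ of codimension at most $\ell t^D$.

Choose $P_n\in U_n$ tending to $P$. Let $\mathrm{rem}_n$ denote the remainder on division by the $D$ monic polynomials $\prod_i(z_l-u^{(n)}_{il})^2$, $1\le l\le D$. This operator takes values in $\mathcal P_T$ and does not change the image under $E_{u^{(n)}}$. It is uniformly bounded on polynomials of bounded degree. Consequently

$$Q_\beta^{(n)}=Q_\beta+\mathrm{rem}_n(z^\gamma P_n^t-Q_\beta)\in\mathcal P_T$$

tends to $Q_\beta$, and

$$E_{u^{(n)}}Q_\beta^{(n)}=E_{u^{(n)}}(z^\gamma P_n^t)=O(\eta_n^{t-1}).$$

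Thus $E_{u^{(n)}}$ has norm $O(\eta_n^{t-1})$ on a subspace of codimension at most $\ell t^D$. By the min–max principle, this contradicts the choice of the sequence. (Q.E.D.)

## 4 Three-Layer Perceptron

The input $x\in R^M$ has a density $r$ with bounded support. The output is $f_w(x)$ plus gaussian noise of known variance, where

$$f_w=\sum_{i=1}^Ka_i\psi_{\theta_i},\qquad\psi_\theta(x)=\tanh(b\cdot x+c),\qquad\theta=(b,c).$$

We put $D=M+1$, so that $d=K(D+1)$. If $g$ is the true function, then $H$ is proportional to $\|f_w-g\|^2$ in $L^2(r)$, and $J$ is proportional to $\|\partial_1f_w\wedge\cdots\wedge\partial_df_w\|$.

The function $J$ depends on the output weights through the factor $\prod_i|a_i|^D$. It is therefore not integrable if these weights are unrestricted. Except in Theorem 4, we take

$$W=\{|a_i|\le A,\ \theta_i\in[-B,B]^D\}.$$

The change $(a_i,\theta_i)\mapsto(-a_i,-\theta_i)$ preserves $f_w$, $J$ and $W$. We use it to identify units at $-\theta$ with units at $\theta$.

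**Lemma 4** *Let finitely many $\theta_\nu$ be distinct up to sign, with $b_\nu\ne0$. Then all derivatives $\partial_\theta^\beta\psi_{\theta_\nu}$ and all monomials $x^\gamma$ are jointly linearly independent in $L^2(r)$.*

(Proof) A linear relation continues to a meromorphic identity on $C^M$,

$$P(x)+\sum_{\nu,j}P_{\nu j}(x)\tanh^{(j)}(b_\nu\cdot x+c_\nu)=0,$$

in which the coefficients of the polynomials are those of the relation. Suppose that some $P_{\nu j}$ is nonzero. Choose such a $\nu$ with $|b_\nu|$ largest, and then choose $j$ largest.

For an odd prime $\ell$, consider the polar hyperplane $b_\nu\cdot x+c_\nu=\sqrt{-1}\,\pi\ell/2$. It is polar for another index $\nu'$ in the relation only if $\theta_{\nu'}=t\theta_\nu$, where $|t|<1$ and $t\ell$ is an odd integer. Each $\nu'$ therefore excludes at most one prime. On all the remaining hyperplanes, the pole of highest order forces $P_{\nu j}$ to vanish. There are infinitely many of them, so $P_{\nu j}=0$, a contradiction. Hence every $P_{\nu j}$ vanishes, and so does $P$. (Q.E.D.)

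Lemma 1 now applies to $f_w-g$ at every true parameter. Units with $b=0$ at that parameter are expanded in monomials of $x$. The other units are grouped by position. For the group at $\theta_\nu$, write the parameters of its units as $\theta_\nu+u_i$, and let $\alpha_\nu$ be the weight of $\psi_{\theta_\nu}$ in $g$. The coefficients of $\partial^\beta\psi_{\theta_\nu}/\beta!$ are

$$\sum_ia_i-\alpha_\nu\quad(\beta=0),\qquad\sum_ia_iu_i^\beta\quad(\beta\ne0).\tag{6}$$

**Theorem 1** *Let $g=\sum_\nu\alpha_\nu\psi_{\theta_\nu}$, where the $\theta_\nu\in(-B,B)^D$ are distinct up to sign, $b_\nu\ne0$, $\alpha_\nu>0$, and $\alpha_\nu/A$ is not an integer. Put $k_\nu=\lceil\alpha_\nu/A\rceil$. The smallest width that realizes $g$ is $K=\sum_\nu k_\nu$. At this width there is an interior true parameter, $m=1$, and*

$$\lambda=\sum_\nu\frac{e(k_\nu)+D+2}{4}=\frac d2+\frac14\sum_\nu\sum_{j\ge2}\{k_\nu(D+1)-h_{k_\nu}(j)\}.\tag{7}$$

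*In particular, $\lambda=d/2$ if and only if every $k_\nu$ equals one. For a single true unit and fixed $M$,*

$$\lambda\sim\frac{D\,(D!)^{1/D}}{4(D+1)}\,d^{\,1+1/D}\qquad(K\to\infty).$$

(Proof) By Lemma 4, the weights of the units at $\theta_\nu$ must sum to $\alpha_\nu$. At least $k_\nu$ units are needed, and the equal weights $\alpha_\nu/k_\nu$ give an interior true parameter. At the smallest width, every true parameter has exactly $k_\nu$ units at $\theta_\nu$. Each of their weights is at least $\alpha_\nu-(k_\nu-1)A>0$.

Different groups involve disjoint variables, so the Jacobian matrix of (6) is block diagonal. By Lemma 1, the following estimates for one group can be multiplied over the groups. We omit the index $\nu$.

*Upper bound on $V$.* Near a true parameter, $H\le\epsilon^2$ implies

$$\Big|\sum a_i-\alpha\Big|\lesssim\epsilon,\qquad\Big|\sum a_iu_i\Big|\lesssim\epsilon,\qquad\sum a_i|u_i|^2\lesssim\epsilon .$$

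The weights are bounded below, so $|u|\lesssim\epsilon^{1/2}$. When the other units are fixed, $(a_1,u_1)$ lies in a set of diameter $O(\epsilon)$. The region therefore has Lebesgue measure $O(\epsilon^{D+1+D(k-1)/2})$. By Lemma 2, each Jacobian determinant is $O(\epsilon^{(e(k)-Dk)/2})$ on it. The product of these bounds is $\epsilon^{(e(k)+D+2)/2}$. By compactness, finitely many such neighborhoods cover $\{H\le\epsilon^2\}$ for small $\epsilon$.

*Lower bound on $V$.* Choose a general configuration $\bar v$ with $\sum\bar v_i=0$, and put $\bar a_i=\alpha/k$. Let $\delta=\epsilon^{1/2}$ and $u=\delta v$. Restrict $(a,v)$ to a small fixed neighborhood of $(\bar a,\bar v)$, and impose

$$\Big|\sum a_i-\alpha\Big|\le\epsilon,\qquad\Big|\sum a_iv_i\Big|\le\delta .$$

The map $(a,v)\mapsto(\sum a_i,\sum a_iv_i)$ is a submersion. Hence this region has measure of order $\epsilon\,\delta^D\delta^{Dk}$ in the coordinates $(a,u)$. On it, every coefficient (6) is $O(\epsilon)$. By Lemma 2, one Jacobian determinant is at least a constant times $\delta^{e(k)-Dk}$ in absolute value. The product is again $\epsilon^{(e(k)+D+2)/2}$.

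Eq.(2) now gives $m=1$ and the first expression in (7). The second follows from $h_k(0)=1$ and $h_k(1)=D+1$. By [1], the term with $j=2$ is positive whenever $k\ge2$. The asymptotic formula follows from (5). (Q.E.D.)

For one input and one true unit, the values are as follows. The entry for $K=5$ includes the exceptional case $(2,4,5)$.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 26 |
|---|---|---|---|---|---|---|---|---|
| $d/2$ | 1.5 | 3 | 4.5 | 6 | 7.5 | 9 | 10.5 | 39 |
| $\lambda$ | 1.5 | 3.25 | 5.25 | 8 | 11.25 | 14.75 | 18.5 | 144 |

**Remark.** The failure is not rare among singular parameters. Suppose that two units coincide and the parameter is otherwise generic. The condition $|a_1+a_2|>A$ holds on one quarter of the square $[-A,A]^2$, and there $\lambda=d/2+1/4$.

Next we allow $s$ spare units. We write $(y)_+=\max(y,0)$.

**Theorem 2** *Let $g=\alpha\psi_{\theta_0}$ satisfy the conditions of Theorem 1. Put $k=\lceil\alpha/A\rceil$, and let $K=k+s$ with $s\ge0$. Then*

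$$\lambda\ge\frac14\sum_{t\ge2}\big(k(D+1)-(s+1)t^D\big)_+ .\tag{8}$$

*For every $j\ge0$ with $N_j\le s$,*

$$\lambda\le\frac12\Big(N_j+\frac{e(K)}{j+1}\Big).\tag{9}$$

*Consequently, there are constants $c,C>0$ depending only on $M$ such that*

$$cK\Big(\frac K{s+1}\Big)^{1/D}\le\lambda\le CK\Big(\frac K{s+1}\Big)^{1/D}.\tag{10}$$

(Proof) Firstly, we prove (8). Fix a true parameter, and consider its group of $k'\ge k$ units at $\theta_0$. Call a unit of this group *heavy* if its weight is positive at this parameter. There are at least $k$ heavy units, so the group has at most $s$ other units.

Let $w$ be a nearby parameter with $H(w)\le\epsilon^2$, and put $\ell=s+1$. Let $U\subset\mathcal P_\ell$ consist of the polynomials that vanish at $0$ and at the $u_i$ of those other units. Its codimension is at most $\ell$. For $P\in U$,

$$\sum_{i\ \mathrm{heavy}}a_iP(u_i)^2=\sum_{i\ \mathrm{in\ the\ group}}a_iP(u_i)^2-\alpha P(0)^2\lesssim\epsilon\|P\|^2,$$

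because the middle expression is a linear combination of the coefficients (6) of degree at most $2\ell$. The heavy weights are bounded below near the true parameter. Thus Lemma 3 applies to the group with $\eta\asymp\epsilon^{1/2}$.

The function $J$ is at most a constant times the norm of the wedge product of the derivatives belonging to this group. Apply Lemmas 1 and 2 to the group alone. By the Cauchy–Binet formula, that norm is at most a constant times the product of the $k'(D+1)$ singular values of $E_u$ on $\mathcal P_T$, for sufficiently large $T$.

By Lemma 3, the $i$-th singular value is $O(\eta^{\#\{t\ge2:\ \ell t^D<i\}})$. Hence

$$J(w)\lesssim\epsilon^{\frac12\sum_{t\ge2}(k(D+1)-\ell t^D)_+}.$$

A finite cover of the true parameters gives the same bound for $V(\epsilon)$, which proves (8).

Secondly, we prove (9). We place all $K$ units at $\theta_0+\delta v_i$, with $\delta=\epsilon^{1/(j+1)}$. Choose the last $N_j$ points $v_i$ so that interpolation by $\mathcal P_j$ at them is unique, and let $L_i$ be their Lagrange polynomials. The equations $\sum_ia_iP(v_i)=\alpha P(0)$, $P\in\mathcal P_j$, are equivalent to

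$$a_i=\alpha L_i(0)-\sum_{l\le K-N_j}a_lL_i(v_l)\qquad(i>K-N_j).\tag{11}$$

Start from $v_l=0$ and $a_l=\alpha/(K-N_j)<A$ for $l\le K-N_j$. The right sides of (11) vanish at this point, but none of them vanishes identically. A small generic perturbation therefore gives a solution $(\bar a,\bar v)$ such that $\bar v$ is general and $0<|\bar a_i|<A$ for all $i$. The weights $\bar a$, with all units at $\theta_0$, form an interior true parameter.

Let $v$ and the first $K-N_j$ weights range over a small fixed neighborhood of these values. Let the last $N_j$ weights lie within $\epsilon$ of (11). Every coefficient (6) is then $O(\epsilon)$, so $H\lesssim\epsilon^2$. The region has measure of order $\epsilon^{N_j}\delta^{DK}$, and $J\gtrsim\delta^{e(K)-DK}$ on it. This proves (9).

Lastly, we deduce (10). If $s=0$, the upper bound follows from Theorem 1. If $s\ge1$, take the largest $j$ with $N_j\le s$. Then

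$$s+1\le N_{j+1}\le(j+2)^D\le\{2(j+1)\}^D,$$

and (5) and (9) give the upper bound.

For the lower bound, put $\tau=\{k/(s+1)\}^{1/D}$. If $\tau\ge4$, at least $\tau/2$ terms of (8) are at least $kD$, and $K\le2k$. This gives the claim. If $\tau<4$, then $K/(s+1)\le5^D$, and $\lambda\ge d/2$ suffices. (Q.E.D.)

Thus adding unnecessary units can reduce the penalty, and this affects model selection.

**Theorem 3** *There are $\kappa>0$ and $k_0$, depending only on $M$, with the following property. Let $g$ be as in Theorem 2, with $k\ge k_0$. Fix $K_{\max}\ge2k$, and let $\hat K$ minimize $F(X^n)$ over the widths $1,\dots,K_{\max}$, each with its Jeffreys' prior. Then*

$$\Pr\{\hat K\ge(1+\kappa)k\}\to1\qquad(n\to\infty).$$

(Proof) A width below $k$ does not realize $g$. By compactness and the uniform law of large numbers, the left side of (3) grows linearly in $n$ for such a width.

By (10), the coefficient at width $2k$ is at most $4Ck$. If $k\ge1/\kappa$, the coefficient at each width in $[k,(1+\kappa)k]$ is at least $ck(2\kappa)^{-1/D}$. This exceeds $4Ck$ for small $\kappa$. Eq.(3) completes the proof. (Q.E.D.)

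For example, let $M=1$ and $k=26$. The smallest true model has $\lambda=144$. At width 32, eq.(9) with $j=2$ and $e(32)=793$ gives $\lambda<136$. The larger model therefore wins with probability tending to one. BIC itself selects width 26, because the maximal log likelihood ratios of the true models are $O_p(1)$ [15, Chapter 6].

These results use the bound on individual weights. A smaller failure occurs whatever the shape of $W$.

**Theorem 4** *Let $W$ be any compact set defined by analytic inequalities. Let $g=\gamma+\sum_{\nu=2}^K\alpha_\nu\psi_{\theta_\nu}$, where the constant $\gamma$ and all $\alpha_\nu$ are nonzero, and the $\theta_\nu$ are as in Lemma 4. If $g$ is realized by an interior parameter of width $K$, then $\lambda\ge(d+1)/2$.*

(Proof) Every true parameter has one unit at each $\pm\theta_\nu$, and one unit $(a,b,c)$ with $b=0$ and $a\tanh c=\gamma$. In particular $a\ne0$ and $c\ne0$.

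Near such a parameter, Lemma 1 shows that $H\le\epsilon^2$ confines the other units to within $O(\epsilon)$ of their true values. It also gives $|a\tanh c-\gamma|\lesssim\epsilon$ and $|b|\lesssim\epsilon$. The region has measure $O(\epsilon^{d-1})$.

Put $y=b\cdot x$. The functions

$$\partial_af=\tanh(y+c),\qquad b\cdot\partial_bf=ay\tanh'(y+c)$$

have independent first-order Taylor polynomials in $y$. Subtracting bounded multiples of them from $\partial_cf$ leaves $O(y^2)$. Hence $J\lesssim|b|^2\lesssim\epsilon^2$, and $V(\epsilon)\lesssim\epsilon^{d+1}$. (Q.E.D.)

## 5 Gaussian Mixture

In this section the learning machine on $R^D$ is

$$p(x|w)=\sum_{i=1}^Ka_i\,(2\pi)^{-D/2}e^{-|x-\theta_i|^2/2}.$$

The weights range over the whole probability simplex, $\theta_i\in[-B,B]^D$, and $d=K(D+1)-1$. We measure the worst case by

$$\rho(D,K)=\liminf_{n\to\infty}\frac{\sup_qR_q(n)}{(d/2)\log n},$$

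where $q$ ranges over the model.

**Theorem 5** *The following hold for Jeffreys' prior.*

*(1) For each fixed $q$, $R_q(n)=(d/2+o(1))\log n$. If $D=1$, this is uniform in $q$.*

*(2) For every $D\ge2$ there is $c_D>0$ such that $\rho(D,K)\ge1+c_D$ for all sufficiently large $K$. Also $\rho(2,16)>1$.*

*(3) For all $D$ and $K$, $\sup_qR_q(n)\le(3d/2)\log n+O(1)$. Moreover, $\sup_{D,K}\rho(D,K)\ge2$.*

*The true distributions used in (2) tend to the standard normal distribution. Such distributions already give $\sup_{D,K}\rho(D,K)\ge3/2$.*

Let $\mu(w)$ be the vector of moments $\sum_ia_i\theta_i^\beta$ with $1\le|\beta|\le T$. For $T=2K-1$, Doss, Wu, Yang and Zhou [6, Section 4.1] proved that

$$\mathrm{KL}\big(p(\cdot|w)\,\|\,p(\cdot|w')\big)\asymp|\mu(w)-\mu(w')|^2\tag{12}$$

uniformly in $w$ and $w'$. A mixture with $K$ components is also a mixture with more components, so (12) holds for every larger odd $T$. We fix a sufficiently large such $T$.

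Letting $w'\to w$ shows that $I(w)$ is uniformly comparable to the metric induced by $\mu$. Thus $J$ is comparable to the sum of the absolute values of the $d\times d$ minors of the Jacobian matrix of $\mu$. Put

$$V_q(\epsilon)=\int_{|\mu(w)-\mu(q)|\le\epsilon}J(w)dw .$$

By (12), eq.(1) holds with $V_q$ in place of $V$.

Eq.(12) also gives $H(w)\lesssim|w-w_0|^2$, where $w_0$ is a true parameter. Since $W$ is a convex body, the uniform prior has redundancy at most $(d/2)\log n+O(1)$, uniformly in $q$. Therefore $\rho>1$ means that Jeffreys' prior is not minimax even to first order.

**Lemma 5** *(1) Suppose that each moment is confined to an interval on a measurable subset of $W$. Then the integral of $J$ over that subset is at most a constant times the product of the $d$ largest interval lengths.*

*(2) Let $0<\tau<1/2$ and $\epsilon_n=n^{\tau-1/2}$. If $V_{q_n}(\epsilon_n)\lesssim\epsilon_n^\chi$, then $R_{q_n}(n)\ge\{\chi(1/2-\tau)-o(1)\}\log n$.*

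(Proof) (1) Each minor is the Jacobian determinant of a polynomial map from $R^d$ to $R^d$. By Bézout's theorem, this map has a bounded number of nondegenerate preimages of any point. The area formula gives the claim.

(2) Sample averages of Hermite polynomials give an unbiased estimator $\hat\mu$ of $\mu$. The summands have moments of every order, uniformly bounded over $W$. Markov's inequality for a high even moment gives

$$\Pr\nolimits_w\{|\hat\mu-\mu(w)|>\epsilon_n/2\}=O(n^{-L})$$

uniformly in $w$, for every fixed $L$.

The event $\{|\hat\mu-\mu(q_n)|\le\epsilon_n/2\}$ thus has probability $1-o(1)$ under $q_n$, and probability $O(\epsilon_n^\chi)$ under the Bayes mixture. The data processing inequality for this event proves the claim. (Q.E.D.)

The next lemma constructs true distributions whose low moments occupy all $K$ components.

**Lemma 6** *Write $\theta=(\xi,\zeta)\in R^{D_1}\times R^{D_2}$. Let $P(\xi)\ge0$ be a polynomial of degree $j$ with a finite zero set $Z$, such that $P(\xi)\gtrsim|\xi|^j$ for large $\xi$. Suppose that polynomials of degree at most $j$ interpolate arbitrary values on $Z$, and that $K\le|Z|$.*

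*For $\omega\in\{1/2,1\}$, give $\xi^\beta\zeta^\gamma$ the weight $|\beta|/j+\omega|\gamma|$. Let $\chi$ be the sum of the $d$ smallest values of $\max(1,\mathrm{weight})$ over nonconstant monomials. Then $\rho(D,K)\ge\chi/d$. If $\omega=1/2$, the true distributions that give this bound tend to the standard normal distribution.*

(Proof) If $\omega=1$, measure $\zeta$ from $(-B,\dots,-B)$, so that its coordinates are nonnegative. This changes the moments by a fixed invertible affine map.

Choose a set $Z_0$ of $K$ points of $Z$. Let $\eta>0$ be a small constant, and put $\delta=(\epsilon/\eta)^{1/j}$. For small $\epsilon$, let $q$ have equal weights at the means $(\delta z,0)$, $z\in Z_0$.

Suppose that $|\mu(w)-\mu(q)|\le\epsilon$. Let $G$ be the measure with masses $a_i$ at the points $\xi_i/\delta$. Its moments of degree at most $j$ are within $O(\eta)$ of those of the uniform distribution on $Z_0$. In particular $\int PdG=O(\eta)$.

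Let $L_z$ be a polynomial of degree at most $j$ that equals one at $z$ and zero on the rest of $Z$. Take disjoint open balls $B_z$ about the points of $Z$, so small that every $L_z$ varies by at most $1/(4K)$ on each ball. Outside these balls $|L_z|\lesssim P$. Hence, for $z\in Z_0$,

$$\frac1K-O(\eta)\le\int L_zdG\le G(B_z)+\frac1{4K}+O(\eta).$$

For small $\eta$, each of these $K$ balls has mass at least $1/(2K)$. Each therefore contains exactly one of the $K$ components. It follows that $a_i\ge1/(2K)$ and $|\xi_i|\lesssim\epsilon^{1/j}$ for all $i$.

If $\omega=1/2$, the second moments of $\zeta$ give $|\zeta_i|\lesssim\epsilon^{1/2}$. If $\omega=1$, the first moments and nonnegativity give $|\zeta_i|\lesssim\epsilon$. Thus each moment lies in an interval of length $O(\epsilon^{\max(1,\mathrm{weight})})$.

Lemma 5 (1) gives $V_q(\epsilon)\lesssim\epsilon^\chi$. Apply Lemma 5 (2), and let $\tau\to0$. (Q.E.D.)

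(Proof of Theorem 5) We begin with the examples.

*Part (2).* Take $D_1=2$, $\omega=1/2$, $L=\lceil\sqrt K\rceil$, and

$$P=\prod_{l=1}^L(\xi_1-l)^2+\prod_{l=1}^L(\xi_2-l)^2 .$$

Here $j=2L$, and $Z$ is the $L\times L$ grid, on which degree $2L-2$ suffices for interpolation. For fixed $1\le t<3/2$, the number of monomials of weight at most $t$ is

$$2K\Big\{t^2+(D-2)(t-\tfrac12)^2+\tbinom{D-1}2(t-1)^2\Big\}+o(K).$$

At $t=1$ the leading term is $K(D+2)/2$, whereas $d\sim K(D+1)$. For some $t>1$, a fixed positive fraction of the $d$ smallest weights therefore exceeds $t$. Hence $\chi\ge(1+c_D)d$ for large $K$.

For $D=2$ and $K=16$, we have $d=47$ and $j=8$. Only 44 nonconstant monomials have degree at most 8, so $\chi=47+3/8$.

*The lower bounds $3/2$ and $2$.* Take $D_1=L$, $D_2=L^{4\omega}$, $K=\binom L4$, and

$$P=\sum_{l=1}^L\xi_l^2(1-\xi_l)^2+\Big(\sum_{l=1}^L\xi_l-4\Big)^2 .$$

The zeros are the binary vectors with four ones, and squarefree quartic monomials interpolate on them.

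For fixed $t$, there are $O(L^{4t})$ monomials of weight at most $t$. All weights are multiples of $1/4$, so only $O(L^{3+4\omega})$ monomials have weight below $1+\omega$. Since $d\sim L^{4+4\omega}/24$, we obtain $\chi/d\ge1+\omega-O(1/L)$. The two values of $\omega$ give the two bounds.

*An estimate of $J$.* Suppose that, at a parameter $w$, there are polynomials $P_i$ of degree at most $4K$ with bounded coefficients such that $P_i(\theta_i)=\eta_i>0$ and $P_i(\theta_l)=0$ for $l\ne i$. Consider the $d$ fixed polynomials

$$P_i\quad(i<K),\qquad P_i(\theta)^2(\theta-\theta_i)_l\quad(i\le K,\ l\le D).$$

Their integrals against the mixing measure are affine functions of $\mu$ with bounded coefficients. In the coordinates $(a_1,\dots,a_{K-1},\theta_1,\dots,\theta_K)$, the Jacobian matrix of these integrals at $w$ is block triangular, and both blocks on its diagonal are diagonal matrices. The Cauchy–Binet formula gives

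$$J(w)\gtrsim\prod_{i<K}\eta_i\ \prod_{i\le K}(a_i\eta_i^2)^D.\tag{13}$$

*Part (1).* Lemma 5 (1) gives $V_q(\epsilon)\lesssim\epsilon^d$ uniformly. By Lemma 5 (2) and eq.(1), it remains to prove $V_q(\epsilon)\gtrsim\epsilon^d$.

Let $q$ have $K_0$ distinct components of positive weight. Let $K_0$ means and $K_0-1$ weights vary within $\epsilon$ of their true values. Give the spare components weights in $[\epsilon,2\epsilon]$, and means in fixed balls separated from each other and from the true means. This region has measure of order $\epsilon^{K-1+DK_0}$, and its moments are within $O(\epsilon)$ of $\mu(q)$. Eq.(13), with $P_i=\prod_{l\ne i}|\theta-\theta_l|^2$, gives $J\gtrsim\epsilon^{D(K-K_0)}$. The product is $\epsilon^d$.

If $D=1$, we may use $T=2K-1=d$. By Gauss quadrature, $\mu(W)$ is the convex body of moment vectors of all probability measures on $[-B,B]$. Its intersection with an $\epsilon$-ball centered in it has volume at least a constant times $\epsilon^d$. The area formula gives $V_q(\epsilon)\gtrsim\epsilon^d$ uniformly.

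*The upper bound in (3).* Let $v(\theta)$ be the vector of monomials of degree at most $2K-1$, including $1$. Start from the mixing measure of $q$. Let $\eta_i$ be the distance from $v(\theta_i)$ to the span of the other $v(\theta_l)$.

Suppose that $a_i\eta_i\le\epsilon$ for some $i$. Write $v(\theta_i)=\sum_{l\ne i}\gamma_lv(\theta_l)+y$ with $|y|=\eta_i$. Replace $a_i$ by $a_i-t$ and each other $a_l$ by $a_l+t\gamma_l$, increasing $t$ from zero until a weight vanishes. This removes a component and changes $\sum_la_lv(\theta_l)$ by at most $\epsilon$.

After at most $K$ such steps, all remaining components satisfy $a_i\eta_i>\epsilon$. The total mass is within $K\epsilon$ of one, so at least one component remains. Orthogonal projection supplies polynomials $P_i$ of unit norm that equal $\eta_i$ at $\theta_i$ and vanish at the other means.

Restore the number of components to $K$ by adding components of weight $\epsilon$, each separated from all other means by a fixed distance. Then normalize the mass. Multiply each old $P_i$ by $\prod_{l\ \mathrm{new}}|\theta-\theta_l|^2$, and use $\prod_{l\ne i}|\theta-\theta_l|^2$ for each new component.

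By (12), the resulting parameter $w$ satisfies $|\mu(w)-\mu(q)|\lesssim\epsilon$. It also satisfies $a_iP_i(\theta_i)\gtrsim\epsilon$ for every $i$. Eq.(13) gives $J(w)\gtrsim\epsilon^{2d}$.

Every weight is at least a constant times $\epsilon$. Hence $W$ contains a cube with vertex $w$ and side of order $\epsilon$. The minors are polynomials of bounded degree, so the mean of $J$ on this cube is at least a constant times $J(w)$. Therefore $V_q(\epsilon)\gtrsim\epsilon^{3d}$ uniformly in $q$, and eq.(1) completes the proof. (Q.E.D.)

## 6 Discussion

The calculation in [12] scales the output weights to zero. A unit of weight $\epsilon$ can move a fixed distance while changing the function by only $O(\epsilon)$. Each of its parameters therefore contributes one factor $\epsilon$ to the Fisher volume. The calculation for the zero function is not affected by our results.

In our examples, the units that cause the singularity cannot be switched off. In Theorems 1 and 2 they are needed to carry a large weight, and in Theorem 4 one is needed to represent a constant. In Theorem 5 they are needed to match low moments. The model is then much thinner than $\epsilon$ in some directions, and Jeffreys' prior pays for this thinness.

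Theorem 3 concerns Jeffreys' prior only. We do not claim that a positive prior selects the smallest width in that setting. Two quantities remain undetermined: the exact value of $\lambda$ with spare units, and the value of $\sup\rho$ between 2 and 3.

## 7 Conclusion

Two limits of the BIC formula under Jeffreys' prior have been proved.

(1) For a tanh perceptron with bounded weights, the coefficient at the smallest realizing width is given by eq.(7) for the true functions of Theorem 1. It can grow faster than any constant multiple of $d$, and selection by the marginal likelihood can be inconsistent.

(2) For gaussian location mixtures with bounded means, the leading term agrees with BIC at each fixed true distribution. In dimension at least two, with sufficiently many components, it does not agree uniformly, and Jeffreys' prior is not minimax to first order.
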